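\documentclass[twoside]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\XX{{\mathbb X}}
\def\YY{{\mathbb Y}}
\def\BB{{\mathbb B}}
\def\EE{{\mathbb E}}
\def\U{{\mathcal U}}
\def\ls{\lesssim}
\def\gs{\gtrsim}

\title{An elementary proof of the recipe theorem for non-symmetric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expressive power of a kernel based network is measured by the number of terms it needs to reach a given accuracy.
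Mhaskar's recipe theorem bounds this number for non-symmetric kernels on a data space, when a Sobolev function and finitely many of its ``derivatives'' are approximated at the same time.
The known proof rests on a Tauberian theorem for localized kernels, on separate estimates for eigenfunctions and for measures of balls, and on a covering argument.
We give a short proof that starts from the definitions and imports none of these.
Truncating one Chebyshev series yields everything that is needed about the space, and averaging one hyperbolic cosine yields the network.
For approximation in $L^p$ with $p<\infty$, the same argument saves a logarithmic factor.
\end{abstract}

\section{Introduction}\label{sec:intro}
Section~\ref{sec:genintro} describes the problem and the earlier work.
Section~\ref{sec:techintro} explains our method, starting from the example of periodic ReLU networks, and Section~\ref{sec:outline} gives the plan of the paper.

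\subsection{General introduction}\label{sec:genintro}
A basic question about any model in machine learning is how large it must be to approximate a target function to a prescribed accuracy.
For networks $\sum_{j=1}^M a_jG(\cdot,y_j)$, a classical answer is available when the target is an integral of $G$ against a finite signed measure.
One samples the measure, as in the work of Maurey \cite{pisier} and Barron \cite{barron}.
Refinements for kernels on a product of two metric spaces are given by Mhaskar and Mao \cite{mhaskarmao}.
A rough target need not have such a representation.
One can then replace it by a polynomial and sample the measure that represents the polynomial.
Mao and Zhou \cite{maozhou} did this for ReLU networks, and Yang and Zhou \cite{yangzhou} obtained optimal rates for integer powers of the ReLU by a related two step method.

In \cite{source}, Mhaskar carried out this program for families of non-symmetric kernels on a \emph{data space}, which is a metric measure space with an orthonormal system obeying a Gaussian heat kernel bound.
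His main result, the \emph{recipe theorem} \cite[Theorems~3.1 and 3.2]{source}, is applied there to generalized translation networks, twisted zonal function networks, and kernels given by a singular value decomposition.
We know of no other proof of it.

Much of the weight of that proof is carried by earlier papers.
It uses a localization estimate for spectral kernels, quoted from \cite{maggioni} and from the Tauberian theorem \cite[Theorem~4.3]{tauberian}, whose proof needs complex analysis and distribution theory.
(Another standard route to such estimates passes through finite speed of propagation for the wave equation; see \cite{coulhonsikora,kp}.)
From \cite{massive} it takes a bound on sums of squares of the orthonormal functions, a two-sided estimate for measures of balls, and the approximation properties of filtered expansions.
The network is then found by constructing an $\epsilon$-net, counting its points, and combining a tail inequality with a union bound.

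We keep the two step plan of \cite{maozhou,source}, including the dyadic decomposition and the use of the Schwarz inequality on each block.
The simplifications are the following.
\begin{itemize}
\item The Tauberian theorem is replaced by a direct computation with a Chebyshev series (Lemma~\ref{lem:kernel}). The heat kernel is evaluated at real times only.
\item The three facts needed about the space are read off from this one estimate (Corollary~\ref{cor:three}).
\item The net, its cardinality, the tail inequality and the union bound are replaced by a single expectation.
\end{itemize}
No result of \cite{source}, or of the papers on which it depends, is used in our proofs.

\subsection{Technical introduction}\label{sec:techintro}
The motivating example in \cite{source} is the periodic analogue of the ReLU, $\Gamma(t)=2\sum_{j\ge1}j^{-2}\cos(jt)$.
For $\mathbf{k}\in\ZZ^q$ and $\mathbf{x}$ in the torus $\TT^q$,
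$$
\cos(\mathbf{k}\cdot\mathbf{x})=\frac1{2\pi}\int_0^{2\pi}\Gamma(\mathbf{k}\cdot\mathbf{x}-y)\cos y\,dy,
$$
and the same holds with sines in place of cosines.
Suppose that $f$ has smoothness $\gamma<q/2$.
Then $f$ is within $O(N^{-\gamma})$ of a trigonometric polynomial of degree $N$ whose coefficients have absolute sum $O(N^{q/2-\gamma})$.
Sampling $M$ terms from the resulting integral gives a total uniform error of order
$$
N^{-\gamma}+N^{q/2-\gamma}\sqrt{\frac{\log (MN)}{M}},
$$
which is $O((\log M/M)^{\gamma/q})$ when $N^q$ is about $M/\log M$.
This uses three properties of the torus: there are $O(N^q)$ frequencies below $N$, smooth frequency cutoffs approximate well, and balls are not too small.
The task is to obtain these properties cheaply on a data space.
Two observations make this possible.

First, one fixed, infinitely differentiable cutoff is enough.
It is a smooth function of $u=\exp(-\lambda^2/N^2)$, where $\lambda$ denotes the frequency, and so it is very close to a polynomial of degree $m$ in $u$.
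Each power of $u$ corresponds to a heat kernel.
The coefficients of the polynomial are $O(3^m)$, but at a distance $d/N$ all these heat kernels carry a factor $\exp(-cd^2/m)$.
When $m$ is a small multiple of $d$, the Gaussian factor wins.
The change of variable comes from the functional calculus of Hulanicki \cite{hulanicki} and Hebisch \cite{hebisch}, who follow Dixmier and expand in the functions $e^{imu}$.
Polynomial approximation as a source of off-diagonal decay is well known for operators of finite range \cite{demko,remling}.
Lemma~\ref{lem:kernel} combines these two ideas; the estimate itself is not new.

Second, a H\"older continuous function that is large at one point is large on a ball, so its maximum is controlled by the integral of its hyperbolic cosine.
The expected value of this integral can be estimated pointwise.
This is the device of Salem and Zygmund \cite{salem} for random trigonometric polynomials.
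The measure of the ball enters only through its logarithm.
Hence any lower bound by a power of the radius will do, and the kernel estimate provides one at once.

\subsection{Outline of the paper}\label{sec:outline}
Section~\ref{sec:spaces} contains the definitions.
In Section~\ref{sec:main} we state the two forms of the recipe theorem and explain the corrections that the printed statement requires.
The complete proofs are in Section~\ref{sec:proofs}.
Section~\ref{sec:conclusions} has some closing comments, and is followed by a list of symbols.

\section{Data spaces}\label{sec:spaces}
This section recalls the setting of \cite{source}: the space (Section~\ref{sec:basic}), the approximation operators (Section~\ref{sec:degree}), the target functions (Section~\ref{sec:smooth}), and the networks (Section~\ref{sec:eignets}).
It consists of definitions only.

\subsection{Basic concepts}\label{sec:basic}
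Let $(\XX,\rho)$ be a compact metric space with a Borel probability measure $\mu^*$, and write $\BB(x,r)=\{y:\rho(x,y)\le r\}$.
Let $0=\lambda_0\le\lambda_1\le\cdots$ tend to infinity, and let $\phi_0,\phi_1,\ldots$ be continuous real functions, orthonormal in $L^2(\mu^*)$.
As in \cite[Section~2.2]{source}, their span $\Pi_\infty$ is assumed to be dense in $C(\XX)$.
For $N>0$ and integers $j\ge1$, put
$$
S_N^*=\{\ell:\lambda_\ell<N\},\qquad \mathbf{S}_0=S_1^*,\qquad \mathbf{S}_j=\{\ell:2^{j-2}\le\lambda_\ell<2^j\}.
$$
The spans of the $\phi_\ell$ with $\ell\in S_N^*$ and with $\ell\in\mathbf{S}_j$ ($j\ge0$) are denoted by $\Pi_N$ and $\mathbf{V}_j$ respectively.

\begin{definition}\label{def:space}
We call $\XX$ a \textbf{data space} with exponent $q\ge1$ if there are $\kappa,\kappa_1,\kappa_2>0$ such that, for $x,y\in\XX$, $r>0$ and $0<t\le1$,
\begin{equation}\label{eq:ball}
\mu^*(\BB(x,r))\le\kappa r^q,
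\end{equation}
\begin{equation}\label{eq:gauss}
\left|\sum_{\ell=0}^\infty e^{-\lambda_\ell^2t}\phi_\ell(x)\phi_\ell(y)\right|\le\kappa_1t^{-q/2}\exp\left(-\kappa_2\frac{\rho(x,y)^2}{t}\right).
\end{equation}
\end{definition}
The further assumption in \cite{source} that spheres have measure zero will not be needed.

\medskip
\noindent\textbf{The constant convention.}
\emph{The letters $c,c_1,\ldots$ stand for positive constants that may change from line to line.
They may depend on the space, the filter, the kernel, the operators and the exponents, but not on $f$, $n$, $N$, $M$, or on points, radii and running indices.
We write $A\ls B$ or $B\gs A$ for $A\le cB$, and $A\sim B$ when both $A\ls B$ and $B\ls A$ hold.}

\subsection{Degree of approximation}\label{sec:degree}
Let $X^p=L^p(\mu^*)$ for $1\le p<\infty$ and $X^\infty=C(\XX)$, with norms $\|\cdot\|_p$.
For $f\in X^p$ we write
$$
E_{p;N}(f)=\min_{P\in\Pi_N}\|f-P\|_p,\qquad \hat f(\ell)=\int_\XX f\phi_\ell\,d\mu^*.
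$$
Fix an infinitely differentiable filter $H:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and set
$$
\Phi_N(x,y)=\sum_{\ell}H(\lambda_\ell/N)\phi_\ell(x)\phi_\ell(y),\qquad
\sigma_N(f)(x)=\int_\XX\Phi_N(x,y)f(y)\,d\mu^*(y).
$$
By orthonormality, $\sigma_N(P)=P$ for $P\in\Pi_{N/2}$.

\subsection{Smoothness classes}\label{sec:smooth}
For $0<\alpha\le1$ and $\gamma\ge0$, the classes $\mathsf{Lip}(\alpha)\subset C(\XX)$ and $W_{p;\gamma}\subset X^p$ are defined by the finiteness of the norms
$$
\|f\|_{\mathsf{Lip}(\alpha)}=\|f\|_\infty+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\rho(x,x')^\alpha},\qquad
\|f\|_{W_{p;\gamma}}=\|f\|_p+\sup_{j\ge0}2^{j\gamma}E_{p;2^j}(f).
$$

\begin{definition}\label{def:der}
A closed linear operator $\U$ in $X^p$ whose domain contains $\Pi_\infty$ is \textbf{derivative-like} with exponent $a\in\RR$ if
\begin{equation}\label{eq:bernstein}
\|\U(P)\|_p\ls2^{ja}\|P\|_p,\qquad P\in\mathbf{V}_j,\ j\ge0.
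\end{equation}
\end{definition}
The inequality is assumed on frequency bands only, and $a$ may be negative.
(The band at frequency $2^j$ is written $\mathbf{V}_{2^j}$ in \cite[Definition~2.4]{source}.)

\subsection{Asymmetric eignets}\label{sec:eignets}
Let $(\YY,\mu_\YY^*)$ be a probability space.

\begin{definition}\label{def:eignet}
Let $0<\alpha\le1$ and $\beta\in\RR$.
A function $G:\ZZ_+\times\XX\times\YY\to\RR$ is an \textbf{asymmetric eignet kernel} with exponents $(\alpha,\beta)$ if $\sup_y\|G(\ell;\cdot,y)\|_{\mathsf{Lip}(\alpha)}<\infty$ for each $\ell$, and there are measurable functions $\mathcal{D}_G\phi_\ell:\YY\to\RR$ with
$$
\phi_\ell(x)=\int_\YY G(\ell;x,y)\mathcal{D}_G\phi_\ell(y)\,d\mu_\YY^*(y),\qquad x\in\XX,\ \ell\in\ZZ_+,
$$
\begin{equation}\label{eq:dg}
\int_\YY|\mathcal{D}_G\phi_\ell|^2\,d\mu_\YY^*\ls2^{2j\beta},\qquad \ell\in\mathbf{S}_j,\ j\ge0.
\end{equation}
\end{definition}
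The networks to be studied are the finite linear combinations of the functions $G(\ell;\cdot,y)$.

\section{Main results}\label{sec:main}
The recipe theorem concerns operators that can be taken under the integral sign in Definition~\ref{def:eignet}.

\begin{definition}\label{def:compatible}
An operator $\U$ is \textbf{compatible} with $G$ if $\U(G)(\ell;x,y):=\U(G(\ell;\cdot,y))(x)$ is defined, is measurable in $(\ell,y)$, and satisfies
\begin{equation}\label{eq:compatible}
\U(\phi_\ell)(x)=\int_\YY\U(G)(\ell;x,y)\mathcal{D}_G\phi_\ell(y)\,d\mu_\YY^*(y),\qquad x\in\XX,\ \ell\in\ZZ_+.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $1\le p\le\infty$, and let $G$ be an asymmetric eignet kernel with exponents $(\alpha,\beta)$.
Let $\U_1,\ldots,\U_J$ be compatible with $G$ and derivative-like with exponents $a_1,\ldots,a_J$.
Write $a_*=\min_ka_k$, $a^*=\max_ka_k$, and let $\gamma\ge\max(0,a^*)$.
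For integers $n\ge0$, put
$$
\mathbf{G}_n=\sup\|\U_k(G)(\ell;\cdot,y)\|_\infty,\qquad
\mathbf{L}_n=\sup\|\U_k(G)(\ell;\cdot,y)\|_{\mathsf{Lip}(\alpha)},
$$
with suprema over $\ell\in S^*_{2^n}$, $y\in\YY$, $1\le k\le J$, and
$$
T_n=\begin{cases}
2^{n(q/2+\beta-\gamma)},&\gamma<q/2+\beta,\\
\max(n,1),&\gamma=q/2+\beta,\\
1,&\gamma>q/2+\beta,
\end{cases}
\qquad\quad
\eta_n=\log\left(2+2^{n(\gamma-a_*)}\mathbf{L}_nT_n\right).
$$
There is a constant $c^*$ with the following property.
Let $f\in W:=W_{\max(p,2);\gamma}$, let $\mathbf{L}_n<\infty$, and let the integer $M\ge1$ satisfy
\begin{equation}\label{eq:M}
M\gs2^{2n(\gamma-a_*)}(\mathbf{G}_nT_n)^2\,\eta_n,
\end{equation}
with any fixed implied constant.
Then there are $(\ell_j,y_j)\in S^*_{2^n}\times\YY$ and $w_j\in\{-1,1\}$, $1\le j\le M$, such that for every $k$ with $a_k<\gamma$,
\begin{equation}\label{eq:main}
\left\|\U_k(f)-c^*\|f\|_W\frac{T_n}{M}\sum_{j=1}^Mw_j\,\U_k(G)(\ell_j;\cdot,y_j)\right\|_p\ls2^{-n(\gamma-a_k)}\|f\|_W.
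\end{equation}
If $p<\infty$, the same is true with $\eta_n$ replaced by $1$.
\end{theorem}

The second form expresses the error in terms of $M$ alone.
We leave aside the cases $\gamma=a_*$, where no $k$ qualifies, and $\mathbf{G}_n\equiv0$, where both terms on the left of \eqref{eq:main} vanish.

\begin{theorem}\label{thm:rates}
In the setting of Theorem~\ref{thm:main}, suppose that $\mathbf{G}_n\ls2^{nA}$ and $\mathbf{L}_n\ls2^{nB}$ for some $A,B\in\RR$.
Given an integer $M\ge2$, let $n\ge0$ be the largest integer satisfying \eqref{eq:M}, or $n=0$ if there is none.
Then $\ell_j$, $y_j$ and $w_j\in\{-1,1\}$ can be chosen so that, for every $k$ with $a_k<\gamma$, the left side of \eqref{eq:main} is
\begin{equation}\label{eq:rates}
\ls\|f\|_W\begin{cases}
\left(\dfrac{\log M}{M}\right)^{(\gamma-a_k)/(q+2\beta+2A-2a_*)},&\gamma<q/2+\beta,\\[2ex]
\left(\dfrac{(\log M)^3}{M}\right)^{(\gamma-a_k)/(2\gamma+2A-2a_*)},&\gamma=q/2+\beta,\\[2ex]
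\left(\dfrac{\log M}{M}\right)^{(\gamma-a_k)/(2\gamma+2A-2a_*)},&\gamma>q/2+\beta.
\end{cases}
\end{equation}
If $p<\infty$ and $\eta_n$ is replaced by $1$, one factor $\log M$ may be removed from each numerator.
\end{theorem}

\begin{remark}\label{rem:M}
{\rm
In \cite{source}, the last factor in \eqref{eq:M} is $c_2+n(\gamma-a_*)+\log(\mathbf{L}_nT_n)$.
Our condition asks no more than this.
Indeed, $\mathbf{L}_n$ is non-decreasing, so the non-zero values of $z=2^{n(\gamma-a_*)}\mathbf{L}_nT_n$ are bounded away from $0$, and for them $\log(2+z)\le c_2+\log z$.
When $\gamma=q/2+\beta$, we use $T_0=1$ rather than $0$ only to avoid $\log0$.
We have also dropped the restriction $\beta>0$.
Thus the example of Section~\ref{sec:techintro}, in which $\beta=A=0$ and $B=1$, is covered.
\qed}
\end{remark}

\begin{remark}\label{rem:print}
{\rm
The statement printed in \cite{source} needs three corrections, which we have made above.
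In each case the corrected version is what the proof there establishes, and the literal version is false.
For the examples, take $p=2$, $J=1$, $\XX=\TT$ with the real trigonometric system, $\YY$ a single point, $G(\ell;x,y)=b_\ell\phi_\ell(x)$ and $\mathcal{D}_G\phi_\ell=1/b_\ell$, where $b_\ell\ge1$.
\begin{enumerate}
\item The factor in front of the sum is printed as $T_n/M$.
It has to scale with $f$, as one sees by applying the estimate to large multiples of $f$.
Our network has exactly the printed form under the normalization $\|f\|_W=1/c^*$.

\item The suprema defining $\mathbf{G}_n,\mathbf{L}_n$ are printed over $S_n^*$, although the indices are sampled from $S^*_{2^n}$.
Let $\U_1$ be the identity, $\gamma>0$, and $f=n^{-\gamma}\phi_\ell$ with $\lambda_\ell=n$, so that $\|f\|_W\sim1$.
With $S_n^*$, the least admissible $M$ depends only on those $b_i$ for which $\lambda_i<n$.
The $\ell$-th coefficient of the network is an integer multiple of $c^*\|f\|_WT_nb_\ell/M$.
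If the $b_\ell$ grow fast enough, the error is therefore at least $n^{-\gamma}$.

\item The printed statement allows $a_k=\gamma$, although $\U_k(f)$ is shown to exist only for $a_k<\gamma$ \cite[Proposition~2.2(b)]{source}.
Take $b_\ell=1$, $\U_1=d/dx$, $\gamma=1$ and $f(x)=\sum_{j=1}^m2^{-j}\cos(2^jx)$.
Then $\|f\|_W\ls1$ and $\|f'\|_2=\sqrt{m/2}$, while for fixed $n$ the second term in \eqref{eq:main} is bounded independently of $m$.
\qed
\end{enumerate}
}
\end{remark}

\section{Proofs}\label{sec:proofs}
We first estimate $\Phi_N$ and draw three consequences.
The two theorems are then proved directly.

\begin{lemma}\label{lem:kernel}
For $N\ge1$ and $x,y\in\XX$,
\begin{equation}\label{eq:kernel}
|\Phi_N(x,y)|\ls N^q\,(1+N\rho(x,y))^{-2q}.
\end{equation}
\end{lemma}

\begin{proof}
Put $d=N\rho(x,y)$, $u_\ell=\exp(-\lambda_\ell^2/N^2)$ and $z_\ell=\phi_\ell(x)\phi_\ell(y)$.
Then
\begin{equation}\label{eq:moments}
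\sum_\ell u_\ell|z_\ell|\ls N^q,\qquad\quad
\Big|\sum_\ell u_\ell^iz_\ell\Big|\ls N^qe^{-\kappa_2d^2/i},\quad i=1,2,\ldots.
\end{equation}
The first bound follows from the Schwarz inequality and \eqref{eq:gauss} on the diagonal.
For $i\le N^2$, the second follows from \eqref{eq:gauss} with $t=i/N^2$.
For $i>N^2$ it follows from the first, because then $d^2/i\le(\operatorname{diam}\XX)^2$.

Let $F(u)=u^{-1}H(\sqrt{\log(1/u)})$ on $(0,1]$ and $F=0$ on $[-1,0]$, so that $H(\lambda_\ell/N)=u_\ell F(u_\ell)$.
Since $F(u)=0$ for $u\le1/e$ and $F(u)=1/u$ near $1$, the function $F(\cos\theta)$ is infinitely differentiable.
Its cosine coefficients therefore decay faster than any power.
They are the coefficients of $F$ in the Chebyshev polynomials $C_i$, where $C_i(\cos\theta)=\cos i\theta$.
By the recurrence $C_{i+1}=2uC_i-C_{i-1}$, the coefficients of $C_i$ have absolute sum at most $3^i$.
Hence, for each $m\ge1$, the first $m$ terms of the Chebyshev series form a polynomial $Q(u)=\sum_{i=1}^mb_iu^{i-1}$ with
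$$
\max_{[-1,1]}|F-Q|\ls m^{-2q},\qquad\sum_{i=1}^m|b_i|\ls3^m.
$$
By \eqref{eq:moments},
$$
|\Phi_N(x,y)|=\Big|\sum_{i=1}^mb_i\sum_\ell u_\ell^iz_\ell+\sum_\ell(F-Q)(u_\ell)\,u_\ell z_\ell\Big|
\ls N^q\left(3^me^{-\kappa_2d^2/m}+m^{-2q}\right).
$$
Take $m=\max(1,\lfloor\sqrt{\kappa_2}\,d/2\rfloor)\sim1+d$.
The first term in the parentheses is at most $3$ if $m=1$, and at most $(3e^{-4})^m$ otherwise.
In both cases it is $\ls m^{-2q}$.
\end{proof}

\begin{cor}\label{cor:three}
For $N\ge1$, $1\le p\le\infty$, $f\in X^p$, $x\in\XX$ and $0<r\le1$,
$$
{\rm(a)}\ \ |S_N^*|\ls N^q,\qquad
{\rm(b)}\ \ \|f-\sigma_N(f)\|_p\ls E_{p;N/2}(f),\qquad
{\rm(c)}\ \ \mu^*(\BB(x,r))\gs r^{2q}.
$$
\end{cor}

\begin{proof}
(a) We have $|S_N^*|\le\int_\XX\Phi_{2N}(y,y)\,d\mu^*(y)\ls N^q$.

(b) Integrating \eqref{eq:kernel} by level sets and using \eqref{eq:ball},
$$
\int_\XX|\Phi_N(x,y)|\,d\mu^*(y)\ls N^q\int_0^1\mu^*\big(\BB(x,t^{-1/(2q)}/N)\big)\,dt\le\kappa\int_0^1t^{-1/2}\,dt=2\kappa.
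$$
Since $\Phi_N$ is symmetric, the operators $\sigma_N$ are uniformly bounded on $X^p$.
Now use $f-\sigma_N(f)=(f-P)-\sigma_N(f-P)$ for $P\in\Pi_{N/2}$.

(c) By density, we can fix $P\in\Pi_\infty$ with $1\le P\le2$.
If $N$ is so large that $P\in\Pi_{N/2}$, then applying \eqref{eq:kernel} inside and outside the ball gives
$$
1\le P(x)=\sigma_N(P)(x)\le cN^q\mu^*(\BB(x,r))+c(Nr^2)^{-q}.
$$
Take $N=c_1r^{-2}$, with $c_1\ge1$ so large that $P\in\Pi_{c_1/2}$ and the last term is at most $1/2$.
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{thm:main}.}
By homogeneity we may assume $\|f\|_W=1$.
Put $P=\sigma_{2^n}(f)$, $\epsilon=2^{-n(\gamma-a_*)}$ and $\eta=\eta_n$.

\smallskip
\emph{Truncation.}
Let $f_0=\sigma_1(f)$ and $f_j=\sigma_{2^j}(f)-\sigma_{2^{j-1}}(f)$ for $j\ge1$.
Then $f_j\in\mathbf{V}_j$ and $P=f_0+\cdots+f_n$.
By Corollary~\ref{cor:three}(b), $f=\sum_jf_j$ in $X^p$ and $\|f_j\|_{\max(p,2)}\ls2^{-j\gamma}$.
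If $a_k<\gamma$, then $\sum_j\U_k(f_j)$ converges in $X^p$ by \eqref{eq:bernstein}, and its sum is $\U_k(f)$ because $\U_k$ is closed.
Thus
\begin{equation}\label{eq:tail}
\|\U_k(f)-\U_k(P)\|_p\ls\sum_{j>n}2^{-j(\gamma-a_k)}\ls2^{-n(\gamma-a_k)}.
\end{equation}

\emph{Sampling.}
Let $v(\ell,y)=\hat P(\ell)\mathcal{D}_G\phi_\ell(y)$ for $\ell\in S^*_{2^n}$.
By \eqref{eq:dg}, the Schwarz inequality and Corollary~\ref{cor:three}(a),
$$
V:=\sum_\ell\int_\YY|v(\ell,y)|\,d\mu_\YY^*(y)
\ls\sum_{j=0}^n2^{j\beta}\sum_{\ell\in\mathbf{S}_j}|\hat f_j(\ell)|
\ls\sum_{j=0}^n2^{j(\beta+q/2)}\|f_j\|_2\ls T_n.
$$
Fix the constant $c^*$ so that $V\le\Lambda:=c^*T_n$.
Define a random triple $(w,\ell,y)$ as follows.
A mass $V/\Lambda$ is distributed over the pairs $(\ell,y)$ with density $|v|/\Lambda$, and there $w=\operatorname{sgn}v(\ell,y)$.
The remaining mass is divided equally between $(1,0,y_0)$ and $(-1,0,y_0)$, for some $y_0\in\YY$.
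The contributions of these two points cancel, so \eqref{eq:compatible} gives
$$
\U_k(P)(x)=\EE\big[\Lambda w\,\U_k(G)(\ell;x,y)\big],\qquad x\in\XX,\ 1\le k\le J.
$$
Take $M$ independent copies $(w_j,\ell_j,y_j)$ of the triple, and let
$$
e_k=\frac{\Lambda}{M}\sum_{j=1}^Mw_j\,\U_k(G)(\ell_j;\cdot,y_j)-\U_k(P).
$$
Then $\|e_k\|_{\mathsf{Lip}(\alpha)}\le2\Lambda\mathbf{L}_n$.
In view of \eqref{eq:tail} and $\epsilon\le2^{-n(\gamma-a_k)}$, it suffices to find one sample for which $\|e_k\|_p\ls\epsilon$ for all $k$.

\smallskip
\emph{Choice of the sample.}
For fixed $x$, $e_k(x)$ is the average of $M$ independent variables $Z$ with $\EE Z=0$ and $|Z|\le R:=2\Lambda\mathbf{G}_n$.
As in \cite{hoeffding}, bounding $z\mapsto e^{tz}$ by its chord on $[-R,R]$ gives $\EE e^{tZ}\le\cosh(tR)\le e^{t^2R^2/2}$.
With $t=\pm\eta/(M\epsilon)$, independence and \eqref{eq:M} yield
$$
\EE\cosh\left(\frac{\eta\,e_k(x)}{\epsilon}\right)\le\exp\left(\frac{\eta^2R^2}{2M\epsilon^2}\right)\le e^{c\eta}.
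$$
Being continuous in $x$, $e_k$ is jointly measurable in $x$ and the sample, so we may integrate in $x$ and sum over $k$.
Hence some sample satisfies
\begin{equation}\label{eq:cosh}
\sum_{k=1}^J\int_\XX\cosh\left(\frac{\eta\,e_k}{\epsilon}\right)d\mu^*\le Je^{c\eta}.
\end{equation}
Let $r=e^{-\eta/\alpha}$.
By the definition of $\eta_n$, we have $2\Lambda\mathbf{L}_nr^\alpha\le2c^*\epsilon$.
So $|e_k|\ge\|e_k\|_\infty-2c^*\epsilon$ on the ball of radius $r$ around a maximum point of $|e_k|$.
Restricting the integral in \eqref{eq:cosh} to this ball and using Corollary~\ref{cor:three}(c), we obtain
$$
e^{-2q\eta/\alpha}\exp\left(\eta\left(\frac{\|e_k\|_\infty}{\epsilon}-2c^*\right)\right)\ls e^{c\eta}.
$$
Taking logarithms and dividing by $\eta\ge\log2$ gives $\|e_k\|_p\le\|e_k\|_\infty\ls\epsilon$, as required.

If $p<\infty$ and $\eta=1$, then \eqref{eq:cosh} already gives $\|e_k\|_p\ls\epsilon$, since $|u|^p\ls\cosh u$.
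\qed

\bigskip
\noindent\textsc{Proof of Theorem~\ref{thm:rates}.}
The sequence $\mathbf{G}_n$ is non-decreasing and not identically zero, and $\gamma>a_*$.
So the right side of \eqref{eq:M} tends to infinity, $n$ is well defined, $A\ge0$, and
$$
D:=2\max(\gamma,q/2+\beta)+2A-2a_*>0.
$$
If no integer satisfies \eqref{eq:M}, then $n=0$ does so with a smaller fixed constant.
Thus Theorem~\ref{thm:main} applies in every case.
Let $b=3$ if $\gamma=q/2+\beta$, and $b=1$ otherwise.
Since $n+1$ violates \eqref{eq:M} and $\eta_{n+1}\ls n+1$, we have $M\ls2^{nD}(n+1)^b$.
Either $2^{nD}>M$ or $n+1\ls\log M$, and in both cases
$$
2^{-nD}\ls(\log M)^b/M.
$$
Substituting this in \eqref{eq:main} gives \eqref{eq:rates}.
If $\eta_n$ is replaced by $1$, the same argument works with $b-1$ in place of $b$.
\qed

\section{Conclusions}\label{sec:conclusions}
The recipe theorem follows from the axioms of a data space by a short and self-contained argument.
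The economy comes from asking for no more than the theorem uses.
\begin{itemize}
\item The Tauberian theorem relates the decay of a kernel to the finite smoothness of its filter.
Here one infinitely differentiable filter suffices, and a Chebyshev series handles it.
\item The exact order of the measure of a ball is irrelevant.
The crude bound $r^{2q}$ affects only the constants.
\item The one inequality \eqref{eq:cosh} serves all the operators and all values of $p$, and shows that the factor $\eta_n$ can be omitted when $p<\infty$.
\end{itemize}
We have not treated the separate estimates for ReLU$^r$ networks in \cite[Section~4]{source}.
They are not deduced from the recipe theorem, but use the smoothness of the kernel in its second variable.
It would be interesting to have an equally short proof of those.

\section*{List of symbols}
\begin{tabular}{ll}
$\XX,\ \rho,\ \mu^*,\ q,\ \BB(x,r)$ & the data space, its metric, measure, exponent and balls (Section~\ref{sec:basic})\\
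$S_N^*,\ \mathbf{S}_j,\ \Pi_N,\ \mathbf{V}_j$ & index sets and the corresponding spans (Section~\ref{sec:basic})\\
$E_{p;N},\ H,\ \Phi_N,\ \sigma_N$ & degree of approximation, filter, kernel and operator (Section~\ref{sec:degree})\\
$\mathsf{Lip}(\alpha),\ W_{p;\gamma},\ \U$ & smoothness classes and derivative-like operators (Section~\ref{sec:smooth})\\
$G,\ \mathcal{D}_G\phi_\ell$ & the eignet kernel and the densities representing $\phi_\ell$ (Definition~\ref{def:eignet})\\
$a_*,\ a^*,\ \mathbf{G}_n,\ \mathbf{L}_n,\ T_n,\ \eta_n$ & parameters of Theorem~\ref{thm:main}
\end{tabular}

\end{document}
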